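\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ds}{\textup{ds}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\textup{KL}}
\DeclareMathOperator{\Var}{Var}
\title{Sharp Concentration Bounds for $\ell_q$-Norms\\ and Generalized Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty level of a group-sparse estimator is set by a dual norm of the noise. For Gaussian noise this norm concentrates at the scale of its Lipschitz constant. For independent sub-Gaussian noise the same is known for Euclidean norms, by the Hanson--Wright inequality, and is false for general norms. We prove it for every $\ell_q$-norm with $1\le q<\infty$. If $\xi$ has independent coordinates with variance at least one and sub-Gaussian constant $K\ge2$, then $\|v+A\xi\|_q$ is sub-Gaussian around its mean at scale $K\sqrt{q\log(Kq)}\,\|A\|_{2\to q}$, for all matrices $A$ and vectors $v$. The dependence on $K$ and $q$ is optimal. The method also covers heavier tails and all norms with smoothness of power type. For the $\epsilon q$-norm, which is dual to the generalized sparse-group penalty, we determine the optimal constant, up to a universal factor, for all values of the parameters. This gives two-sided bounds on the critical penalty level without Gaussian noise.
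\end{abstract}

\section{Introduction}
Sparsity-inducing norms are a basic tool for regression with more covariates than observations. Examples are the LASSO \cite{tib}, the group LASSO \cite{yl} and the sparse-group LASSO \cite{sfht}. Their analysis rests on one random quantity, the dual norm of $X^\top\varepsilon$, which tells how large the penalty must be to suppress the noise \cite{nrwy}.

Zhang \cite{zhang} studies penalties that combine the $\ell_1$-norm with arbitrary $\ell_\alpha$-norms on groups, and identifies the dual norm on each group as an $\epsilon q$-norm. The noise there is only assumed to be sub-Gaussian, but the proof of \cite[Theorem 2]{zhang} applies the Gaussian concentration inequality to this norm. The step raises a question of independent interest. Let $\xi\in\R^n$ have independent sub-Gaussian coordinates. For which normed spaces $E$ do we have
\begin{align}\label{question}
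P\Big(\big|\,\|v+A\xi\|_E-\E\|v+A\xi\|_E\big|>\kappa\,\|A\|_{2\to E}\sqrt r\Big)\le 2e^{-r}
\end{align}
for all $A$, $v$ and $r>0$, with $\kappa$ free of the dimensions? The point is that the center is the mean itself and the scale is the operator norm.

Earlier work gives up one of these features, or restricts the noise or the norm. Talagrand \cite{tal} proved (\ref{question}) for all norms when the coordinates are bounded. This extends to unbounded laws with sufficiently regular tails \cite{ad05,grsst}, but not to all sub-Gaussian laws. Huang and Tikhomirov \cite{ht} found the exact loss for general convex functions, which can be of order $\sqrt{\log n}$. Other bounds replace the mean by a multiple of it \cite{ad08,ls}, which is unavoidable in general \cite{sst}; see \cite{alm} for quadratic forms in Banach spaces. Bounded difference methods keep the mean but use the larger scale $(\sum_i\|Ae_i\|_E^2)^{1/2}$ \cite{mp}. For Euclidean $E$, Rudelson and Vershynin \cite{rv} derived the concentration of $\|A\xi\|_2$ from the Hanson--Wright inequality. Jeong et al.\ \cite{jlpy} obtained the optimal $\kappa\asymp K\sqrt{\log K}$, and heavier tails are treated in \cite{gss,sam}. These proofs expand the squared norm. For even integers $q$ one can expand the $q$th power and apply the polynomial bounds of \cite{aw}, which are expressed through tensor norms. Sheu and Wang \cite{sw} treat the $\ell_q$-norm of a vector with independent coordinates, which is the case $A=I$. To our knowledge, (\ref{question}) for general $A$ has not been established in $\ell_q$ for any $q\ne2$.

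This paper makes two contributions. First, we prove (\ref{question}) in every $L_q$ with $1\le q<\infty$, with the optimal $\kappa\asymp K\sqrt{q\log(Kq)}$, and in every space with smoothness of power type. The proof splits the noise into layers by magnitude and shows that resampling a rare layer barely changes the norm. Second, for the $\epsilon q$-norm on $\R^p$ we show that the best constant is
\begin{align*}
\kappa\asymp K\sqrt{\min\big\{\log(ep),\ q\log\big(Kq\,[\epsilon+(1-\epsilon)p^{1/q}]\big)\big\}}.
\end{align*}
So, for independent noise, the step used in \cite{zhang} holds up to a dimension-free constant for every pure group penalty with $\alpha>1$. For doubly sparse penalties it can fail, by exactly the factor displayed.

\section{Preliminary}
\paragraph{Notation.}
The maps $x_+=\max(x,0)$ and $S_u(x)=\text{sgn}(x)(|x|-u)_+$ act on vectors coordinatewise. $B_q$ is the unit ball of $\ell_q$, and $\|A\|_{a\to E}=\sup\{\|Ax\|_E:\|x\|_a\le1\}$. Lipschitz constants are Euclidean unless stated otherwise. For convex $f$, $\nabla f$ is a fixed Borel choice of subgradient. The $\varsigma_i$ are independent random signs. The constants $C,c>0$ depend at most on the tail exponent $\gamma$ of Assumption \ref{noise}.

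\paragraph{Generalized double sparse model.}
Let $y=X\beta^*+\varepsilon$, where the fixed design $X$ has $n$ rows and $G$ groups of columns $X_{(g)}$ of sizes $p_g$. For $\tau\in[0,1]$, $w_g>0$ and $\alpha_g\in[1,\infty]$, the estimator $\hat\beta$ minimizes
\begin{align}\label{est}
\|y-X\beta\|_2^2+\lambda\|\beta\|_\ds,\qquad \|\beta\|_\ds=\tau\|\beta\|_1+(1-\tau)\sum_{g=1}^Gw_g\|\beta_{(g)}\|_{\alpha_g}.
\end{align}
The $\epsilon q$-norm on $\R^p$ is the norm with unit ball $\epsilon B_q+(1-\epsilon)B_\infty$. It is the $\ell_q$-norm when $\epsilon=1$. For $\epsilon>0$, $\|z\|_{\epsilon q}$ is the root $\rho$ of $\|S_{(1-\epsilon)\rho}(z)\|_q=\epsilon\rho$. Comparing unit balls gives
\begin{align}\label{equiv}
\|z\|_q/R\le\|z\|_{\epsilon q}\le\|z\|_q,\qquad R=\epsilon+(1-\epsilon)p^{1/q}.
\end{align}
Put $c_g=\tau+(1-\tau)w_g$, $\epsilon_g=(1-\tau)w_g/c_g$ and $1/q_g=1-1/\alpha_g$. By \cite[Lemma 5]{zhang},
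\begin{align}\label{dual}
\|z\|_\ds^*=\max_g\|z_{(g)}\|_{\epsilon_gq_g}/c_g.
\end{align}

\paragraph{Classical tools.}
A normed space $E$ is \emph{$(S_E,\chi)$-smooth}, with $S_E\ge1$ and $0<\chi\le1$, if
\[
\tfrac12(\|x+y\|+\|x-y\|)\le1+S_E\|y\|^{1+\chi}\quad\text{whenever }\|x\|=1.
\]
It has \emph{cotype} $q\ge2$ with constant $C_E\ge1$ if $(\sum_i\|x_i\|^q)^{1/q}\le C_E\,\E\|\sum_i\varsigma_ix_i\|$ for all finite families $(x_i)$. We use the following facts.
\begin{enumerate}
\item[(T1)] (Talagrand \cite{tal}.) If $W$ has independent coordinates in $[-M,M]$ and $f$ is convex and $b$-Lipschitz, then $\E\exp\big(c(f(W)-\E f(W))^2/(bM)^2\big)\le2$.
\item[(T2)] (Esseen \cite{ess}.) For independent real $W_i$ with independent copies $W_i'$, and $u>0$,
\[
\sup_zP\Big(\Big|\sum_iW_i-z\Big|\le u\Big)\le Cu\Big(\sum_i\E\min\{(W_i-W_i')^2,u^2\}\Big)^{-1/2}.
\]
\item[(T3)] (Maurey \cite{mau}; the case $q=1$ is due to Grothendieck.) Let $1\le q\le2$ and let $A$ have rows $a_j$. There are $\nu_j>0$ with sum one such that $u_j=\nu_j^{-1/q}a_j$ satisfy $\sum_j\nu_j\langle u_j,x\rangle^2\le C\|A\|_{2\to q}^2\|x\|_2^2$ for all $x$.
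\item[(T4)] The space $\ell_q$ has cotype $\max(q,2)$ with constant $\sqrt2$, and is $(q,\frac12)$-smooth for $\frac32\le q<\infty$ \cite{lt}. For $1\le q\le2$ and $n\le k/2$, $\ell_2^n$ embeds in $\ell_q^k$ with distortion at most $C$ \cite{kas}.
\item[(T5)] Relative entropy is convex, obeys the chain rule, and satisfies $\int(\sqrt{dQ}-\sqrt{dP})^2\le\KL(Q\|P)$ and $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.
\end{enumerate}

\section{Norm of the noise and its stability}
The obstruction to (\ref{question}) comes from rare large coordinates. If each $\xi_i$ equals $\pm\sqrt{\log n}$ with probability $1/n$ and $\pm1$ otherwise, then $\|\xi\|_\infty$ jumps between $1$ and $\sqrt{\log n}$. We therefore study how a function reacts when rare values are resampled. To reach large deviations, we allow the rare values to be dependent, at a cost measured by entropy.

Let $*$ be a blank symbol. For $y\in(\R\cup\{*\})^n$ and $x\in\R^n$, let $[y,x]$ be the vector with $i$th entry $y_i$ if $y_i\ne*$, and $x_i$ otherwise.

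\begin{definition}[Layer]
Let $M\ge1$, $0<\pi\le1$ and $H\ge0$. An $(M,\pi,H)$-layer consists of three mutually independent objects:
\begin{itemize}
\item a vector $B$ with independent coordinates in $[-M,M]$;
\item a vector $Y^\circ$ with independent coordinates, whose laws $P_i$ on $[-M,M]\cup\{*\}$ satisfy $P_i(\{*\})\ge1-\pi$;
\item a filtration $(\mathcal F_i)$ and an adapted sequence $Y$, whose conditional laws $Q_i$ of $Y_i$ given $\mathcal F_{i-1}$ satisfy $Q_i(\{*\})\ge1-\pi$ and $\E\sum_i\KL(Q_i\|P_i)\le H$.
\end{itemize}
We write $U=[Y,B]$, $U^\circ=[Y^\circ,B]$, $D=U-U^\circ$ and $t=\sqrt{1+H}$. We also write $U'=[Y',B]$, where $Y'$ is a copy of $Y^\circ$ independent of everything else. The layer is \emph{spread} if $\Var U_i^\circ\ge\frac14$ for all $i$.
\end{definition}

The pairs $(U,U')$ and $(U,U^\circ)$ have the same law. Replacing $Y$ by $Y'$ gives another $(M,\pi,H)$-layer.

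\begin{lemma}[Basic bounds]\label{basic}
Every layer has the following properties.
\begin{enumerate}
\item[(a)] If $f$ is convex and $b$-Lipschitz, and possibly depends on $(B,Y^\circ)$, then $\E(f(U)-f(U'))^2\le Cb^2M^2t^2$.
\item[(b)] Let $\mathcal G_i$ be generated by $B$, $\mathcal F_i$ and $Y_1^\circ,\dots,Y_i^\circ$. Put $m_i=\E[D_i|\mathcal G_{i-1}]$ and $d=D-m$. Then
\[
|D_i|\le2M,\quad P(D_i\ne0\,|\,\mathcal G_{i-1})\le2\pi,\quad \E[d_i^2|\mathcal G_{i-1}]\le8M^2\pi,\quad \E\|m\|_2^2\le16M^2\pi H.
\]
\end{enumerate}
\end{lemma}

The bound in (a) does not improve as $\pi\to0$, and the $\ell_\infty$-norm shows that it cannot. We single out the functions for which it does.

\begin{definition}[Stability]
Let $\Gamma\ge1$ and $0<\theta\le1$. A convex $b$-Lipschitz function $F$ is $(b,\Gamma,\theta)$-stable if
\begin{align}\label{stable}
\E|f(U)-f(U^\circ)|\le\Gamma\,b\,M^2\pi^\theta\,t
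\end{align}
for every function $f$ obtained from $F$ by fixing some coordinates, and every spread layer on the remaining coordinates.
\end{definition}

\begin{lemma}[From gradients to values]\label{grad}
Let $f$ be convex and $1$-Lipschitz. If $\E\|\nabla f(U)-\nabla f(U^\circ)\|_2$ and $\E\|\nabla f(U')-\nabla f(U^\circ)\|_2$ are at most $\omega$, then
\[
\E|f(U)-f(U^\circ)|\le CMt\,(\sqrt\pi+\omega^{1/3}).
\]
\end{lemma}

In a space of finite cotype, a rare layer is small compared with the whole noise. If the norm is also smooth, its gradient hardly moves.

\begin{lemma}[Size of a layer]\label{size}
Let $E$ have cotype $q$ with constant $C_E$, let $v\in E$, and let $\|A\|_{2\to E}\le1$. For every spread layer,
\[
\E\|AD\|\le C\,C_EM^2\pi^{1/q}\big(\E\|v+AU^\circ\|+t\big).
\]
\end{lemma}

\begin{lemma}[Smooth norms]\label{smooth}
Let $E$ be $(S_E,\chi)$-smooth and have cotype $q$ with constant $C_E$. Then $x\mapsto\|v+Ax\|$ is $\big(\|A\|_{2\to E},\,CS_EC_E,\,\chi/(3q)\big)$-stable.
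\end{lemma}

This degenerates as we approach $\ell_1$, which has no smoothness. There we use that the sign of a linear form rarely changes under a sparse perturbation, in the spirit of the noise stability of weighted majority \cite{bks,per}. The factorization (T3) turns this row-by-row fact into a Euclidean bound on the gradient.

\begin{lemma}[Near $\ell_1$]\label{ridge}
Let $1\le q\le\frac32$, $\|A\|_{2\to q}\le1$ and $f(x)=\|(v+Ax)_+\|_q$. Consider a spread layer and put $\eta=\pi^{1/22}$. If $q=1$, or if $f\ge t/\eta^2$ everywhere, then
\[
\E|f(U)-f(U^\circ)|\le CM^2\eta^{1/3}t.
\]
\end{lemma}

\begin{lemma}[$\epsilon q$-norm]\label{epsq}
For $1\le q<\infty$ and $\frac12\le\epsilon\le1$, the function $x\mapsto\|v+Ax\|_{\epsilon q}$ is $\big(\|A\|_{2\to\epsilon q},\,CqR^3,\,1/(198q)\big)$-stable.
\end{lemma}

\section{Concentration and convergence rates}
Our main result is Theorem \ref{main}. It follows from the lemmas above and from Theorem \ref{criterion}, which turns stability into concentration.

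\begin{assumption}\label{noise}
The variables $\xi_1,\dots,\xi_n$ are independent and $\Var\xi_i\ge1$. For some $K\ge2$ and $0<\gamma\le2$,
\[
P(|\xi_i|>u)\le2\exp\big(-(u/K)^\gamma\big)\quad\text{for all }u\ge K.
\]
We put $\bar\gamma=\max(\gamma,1)$.
\end{assumption}

\begin{remark}
The cases $\gamma=2$ and $\gamma=1$ are sub-Gaussian and sub-exponential noise. The variables need not be symmetric, continuous or identically distributed. Independence cannot be replaced by sub-Gaussian one-dimensional projections. A standard Gaussian vector multiplied by a single Bernoulli variable has such projections, but its Euclidean norm fluctuates at scale $\sqrt n$.
\end{remark}

\begin{theorem}\label{criterion}
Let Assumption \ref{noise} hold. Let $F$ be convex, $b$-Lipschitz for $\ell_2$ and $b'$-Lipschitz for $\ell_{\bar\gamma}$. Then
\begin{align}\label{conc}
P\Big(|F(\xi)-\E F(\xi)|>CK\big(L^{1/\gamma}\,b\sqrt r+b'\,r^{1/\gamma}\big)\Big)\le2e^{-r}\quad\text{for all }r>0,
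\end{align}
in each of the following cases:
\begin{enumerate}
\item[(a)] $F$ is $(b,\Gamma,\theta)$-stable and $L=\theta^{-1}\log(\Gamma K/\theta)$;
\item[(b)] $F(x)$ depends only on $p$ linear forms in $x$, and $L=\log(ep)$.
\end{enumerate}
\end{theorem}

As in Marton's transportation method \cite{mar}, the proof starts by conditioning on the deviation event. We remove, all at once, the large values that the conditioning has made likely. We then resample the remaining ones layer by layer.

\begin{theorem}\label{main}
Let $p\ge1$, $1\le q\le\infty$, $0\le\epsilon\le1$, $K\ge2$ and $0<\gamma\le2$. With $R$ as in (\ref{equiv}), put
\begin{align}\label{Ldef}
L=\min\{\log(ep),\ q\log(KqR)\}.
\end{align}
\begin{enumerate}
\item[(a)] Under Assumption \ref{noise}, for every $A\in\R^{p\times n}$ and $v\in\R^p$, the function $F(x)=\|v+Ax\|_{\epsilon q}$ satisfies (\ref{conc}) with $b=\|A\|_{2\to\epsilon q}$ and $b'=\|A\|_{\bar\gamma\to\epsilon q}$.
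\item[(b)] There are $n$, $A\ne0$, $v$ and i.i.d.\ symmetric $\xi_i$ satisfying Assumption \ref{noise} such that
\[
\E|F(\xi)-\E F(\xi)|\ge cKL^{1/\gamma}\|A\|_{2\to\epsilon q}.
\]
\end{enumerate}
In particular, for $\gamma=2$ and $1\le q<\infty$, in all dimensions,
\begin{align}\label{lq}
P\Big(\big|\,\|v+A\xi\|_q-\E\|v+A\xi\|_q\big|>u\Big)\le2\exp\Big(-\frac{c\,u^2}{K^2\,q\log(Kq)\,\|A\|_{2\to q}^2}\Big),
\end{align}
and the factor $K^2q\log(Kq)$ has the optimal order.
\end{theorem}

\begin{remark}
By approximation with simple functions, (\ref{lq}) holds in every $L_q$ space. It therefore holds, with the constant for $q=1$, for every norm that embeds isometrically in $L_1$. This includes $\|\cdot\|_\ds$ itself when all $\alpha_g\le2$.
\end{remark}

\begin{remark}
Lemma \ref{ridge} with $q=1$ and Theorem \ref{criterion} also apply to $\sum_jz_j(v_j+\langle a_j,\xi\rangle)_+$, once we separate the terms by the sign of $z_j$. For $\gamma=2$, this sum is sub-Gaussian around its mean at scale $CK\sqrt{\log K}\,\|z\|_2\|A\|_{2\to2}$. So the ReLU features $(v+A\xi)_+$ and the thresholded vector $S_u(A\xi)$ are, after centering, sub-Gaussian vectors with dimension-free constants.
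\end{remark}

\begin{theorem}\label{banach}
Let Assumption \ref{noise} hold. Let $E$ be $(S_E,\chi)$-smooth and have cotype $q$ with constant $C_E$. Then $F(x)=\|v+Ax\|_E$ satisfies (\ref{conc}) with
\[
b=\|A\|_{2\to E},\qquad b'=\|A\|_{\bar\gamma\to E},\qquad L=\frac q\chi\log\frac{KS_EC_E\,q}{\chi}.
\]
\end{theorem}

\begin{remark}
Smoothness of power type implies finite cotype \cite{mpi}, so it alone gives a dimension-free bound. For the Schatten $q$-norm with $2\le q<\infty$, the constants in \cite{tj,bcl} give $L\le Cq\log(Kq)$. This is optimal, as the diagonal matrices show. Cotype alone is not enough. The norm $\|x\|_2+\|x\|_\infty$ is within a factor two of the Euclidean norm, yet it fluctuates by $\sqrt{\log n}$ under the noise described at the start of Section 3.
\end{remark}

We return to the estimator (\ref{est}), under the normalization proposed in \cite{zhang}.

\begin{assumption}\label{design}
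We have $\|X_{(g)}^\top\|_{2\to\epsilon_gq_g}\le\sqrt n$ for every $g$. The noise is $\varepsilon=\sigma\xi$, where $\xi$ satisfies Assumption \ref{noise} with $\gamma=2$.
\end{assumption}

Let $R_g$ and $L_g$ be given by (\ref{equiv}) and (\ref{Ldef}) with parameters $(p_g,q_g,\epsilon_g)$. For $0<\delta<1$ put
\[
\mu_g=\E\|X_{(g)}^\top\varepsilon\|_{\epsilon_gq_g},\qquad
\lambda_\pm=2\max_g\frac{\mu_g\pm CK\sigma\sqrt{nL_g\log(2G/\delta)}}{c_g}.
\]

\begin{theorem}\label{level}
Under Assumption \ref{design}, with probability at least $1-\delta$,
\begin{align}\label{window}
\lambda_-\le2\|X^\top\varepsilon\|_\ds^*\le\lambda_+.
\end{align}
If $\epsilon_g>0$ and $q_g<\infty$, let $\bar\mu_g$ be the nonnegative root $\rho$ of
\[
\sum_{j\in(g)}\E\big|S_{(1-\epsilon_g)\rho}(X_j^\top\varepsilon)\big|^{q_g}=(\epsilon_g\rho)^{q_g}.
\]
Then $|\mu_g-\bar\mu_g|\le CK\sigma\sqrt{nL_g\,q_g\log(eR_g/\epsilon_g)}$.
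\end{theorem}

The number $\bar\mu_g$ depends only on the laws of the scalars $X_j^\top\varepsilon$, and not on their correlations. The usual cone argument \cite{nrwy} now gives an error bound. Let $\mathcal S$ be the support of $\beta^*$, of size $s$, and let $\mathcal T$ be its set of active groups. Put
\[
\|h\|_{\mathcal S}=\tau\|h_{\mathcal S}\|_1+(1-\tau)\sum_{g\in\mathcal T}w_g\|h_{(g)}\|_{\alpha_g}.
\]

\begin{theorem}\label{error}
Let Assumption \ref{design} hold, and let $0<\eta<1$ and $\phi>0$. Suppose that $\|Xh\|_2^2\ge n\phi^2\|h\|_2^2$ whenever $\eta\|h\|_\ds\le2\|h\|_{\mathcal S}$. On the event (\ref{window}), every $\lambda\ge\lambda_+/(1-\eta)$ gives
\[
\|\hat\beta-\beta^*\|_2\le\frac{2\lambda}{n\phi^2}\Big[\tau\sqrt s+(1-\tau)\Big(\sum_{g\in\mathcal T}w_g^2\,p_g^{(2/\alpha_g-1)_+}\Big)^{1/2}\Big].
\]
On the same event, if $\beta^*=0$ and $\lambda<\lambda_-$, then $\hat\beta\ne0$.
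\end{theorem}

We now list the factor $\kappa_g=K\sqrt{L_g}$ for the standard penalties. By Theorem \ref{main}(b), it is the exact order of the price of non-Gaussian noise in (\ref{question}). In cases (2)--(4) and (6) we take $p_g$ large enough that the second term in (\ref{Ldef}) is of at most the same order as the first.

\paragraph{(1). $\bm{\tau=1}$:} For the LASSO we may take $p_g=1$. Then $\kappa_g\asymp K$, as in Hoeffding's inequality.

\paragraph{(2). $\bm{\tau=0,\ \alpha\equiv2}$:} For the group LASSO, $\kappa_g\asymp K\sqrt{\log K}$. This agrees with \cite{rv,jlpy}.

\paragraph{(3). $\bm{\tau=0,\ 2<\alpha\le\infty}$:} Again $\kappa_g\asymp K\sqrt{\log K}$, uniformly up to the $\ell_1/\ell_\infty$ penalty. Take equal weights and group sizes, and orthogonal columns of equal length within each group, with equality in Assumption \ref{design}. Then $\mu_g\gtrsim\sigma\sqrt{np_g}$ for fixed $K$. So $\lambda_+/\lambda_-\to1$ when $\log(2G/\delta)=o(p_g)$.

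\paragraph{(4). $\bm{\tau=0,\ 1<\alpha<2}$:} Here $\kappa_g\asymp K\sqrt{\frac1{\alpha-1}\log\frac K{\alpha-1}}$, which is still free of the group size.

\paragraph{(5). $\bm{\alpha\equiv1}$:} The dual norm on a group is $\ell_\infty$, and $\kappa_g=K\sqrt{\log(ep_g)}$.

\paragraph{(6). $\bm{\tau\in(0,1),\ 2\le\alpha\le\infty}$:} This includes the sparse-group LASSO. Take $(1-\tau)w_g=\tau s_0^{1/q_g}$ with $1\le s_0\le p_g$, which balances the two penalties on flat vectors with $s_0$ nonzero entries. Then $R_g\asymp(p_g/s_0)^{1/q_g}$ and $\kappa_g\asymp K\sqrt{\log(Kp_g/s_0)}$. For fixed $K$, the concentration is dimension-free exactly when $p_g/s_0$ stays bounded.

\section{Conclusion}
We have shown that Gaussian-type concentration of $\|v+A\xi\|$ under independent sub-Gaussian noise is not special to Euclidean norms. It holds in every $L_q$ with $1\le q<\infty$ and in every space with smoothness of power type. Across the family of $\epsilon q$-norms we found the exact order of the best constant, and used it to locate the penalty level for generalized group sparsity. We have not optimized the universal constants. Our arguments do not decide whether (\ref{question}) holds with a dimension-free constant for the nuclear norm.

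\newpage
\section*{Supplement}
Fixing coordinates in $x\mapsto\|v+Ax\|$ changes $v$ and deletes columns of $A$, which does not increase the operator norm. So in Lemmas \ref{smooth} and \ref{epsq} it is enough to prove (\ref{stable}) for the function itself, with $b=1$, whenever $A$ has operator norm at most one.

\begin{proof}[Proof of Lemma \ref{basic}]
(a) The law of $Y_i$ given $Y_1,\dots,Y_{i-1}$ is a conditional average of $Q_i$. By convexity and the chain rule, the law of $Y$ has relative entropy at most $H$ with respect to $\bigotimes_iP_i$. Condition on $(B,Y^\circ)$, and let $f_0$ be the conditional mean of $f(U')$. The coordinates of $U'$ are then independent and bounded by $M$. By (T1) and the last inequality in (T5), both $\E(f(U)-f_0)^2$ and $\E(f(U')-f_0)^2$ are at most $Cb^2M^2(H+\log2)$.

(b) The first three bounds hold because $|U_i|,|U_i^\circ|\le M$ and $D_i=0$ when $Y_i=Y_i^\circ=*$. Next, $m_i=\int_{y\ne*}(y-B_i)\,(Q_i-P_i)(dy)$. By Cauchy--Schwarz,
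\[
m_i^2\le4M^2\int_{y\ne*}\big(\sqrt{dQ_i}+\sqrt{dP_i}\big)^2\int\big(\sqrt{dQ_i}-\sqrt{dP_i}\big)^2\le16M^2\pi\,\KL(Q_i\|P_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{grad}]
We may assume $\omega>0$. Put $\eta=\omega^{1/3}$, $z=\nabla f(U^\circ)$ and $\varphi(x)=f(x)-\langle z,x\rangle$. The function $\varphi$ is convex and is minimized at $U^\circ$. Hence
\[
\varphi_\eta(x)=\inf_{x'}\{\varphi(x')+\eta\|x-x'\|_2\}
\]
is finite, convex and $\eta$-Lipschitz. It equals $\varphi(x)$ whenever $\|\nabla f(x)-z\|_2\le\eta$. Let $\mathcal E$ be the event that this inequality holds at both $U$ and $U'$. By Markov's inequality, $P(\mathcal E^c)\le2\eta^2$. On $\mathcal E$,
\[
f(U)-f(U')=\varphi_\eta(U)-\varphi_\eta(U')+\langle z,U-U'\rangle.
\]
By Lemma \ref{basic}(a), $\E|\varphi_\eta(U)-\varphi_\eta(U')|\le CMt\eta$. Now apply Lemma \ref{basic}(b) to $U-U'$, with the independent vector $Y^\circ$ added to $\mathcal G_0$. Since $z$ is then $\mathcal G_0$-measurable and $\|z\|_2\le1$, we get $\E|\langle z,U-U'\rangle|\le CMt\sqrt\pi$. Finally, by Cauchy--Schwarz and Lemma \ref{basic}(a), the event $\mathcal E^c$ contributes at most $CMt\eta$ to $\E|f(U)-f(U')|$.
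\end{proof}

\begin{proof}[Proof of Lemma \ref{size}]
By Lemma \ref{basic}(b), $\E\|Am\|\le4M\sqrt{\pi H}\le4M\pi^{1/q}t$. It remains to bound $\E\|Ad\|$.

Let $N=\max(1,\lfloor1/(4\pi)\rfloor)$, so $N\ge1/(8\pi)$. Let $\delta_i$ be independent Bernoulli variables of mean $1/N$. Given $\mathcal G_{i-1}$, the difference of two independent copies of $D_i$ is symmetric, bounded by $4M$, and nonzero with probability at most $1/N$. By Jensen's inequality,
\[
\E[\varphi(d_i)|\mathcal G_{i-1}]\le\E\varphi(4M\varsigma_i\delta_i)\quad\text{for every convex }\varphi.
\]
Replacing $d_n,d_{n-1},\dots,d_1$ in turn gives $\E\|Ad\|\le4M\,\E\|\sum_i\varsigma_i\delta_iAe_i\|$.

We now use a standard random partition. Assign each index independently and uniformly to one of $N$ classes, and let $W_l$ be the sum of $\varsigma_iAe_i$ over class $l$. Changing the signs of the $W_l$ preserves their joint law. So cotype gives
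\[
\E\Big\|\sum_i\varsigma_i\delta_iAe_i\Big\|=\frac1N\E\sum_l\|W_l\|\le N^{-1/q}\,\E\Big(\sum_l\|W_l\|^q\Big)^{1/q}\le C_EN^{-1/q}\,\E\|A\varsigma\|.
\]
Let $\tilde U$ be the difference of two independent copies of $U^\circ$. Since the layer is spread, $\E|\tilde U_i|\ge\E\tilde U_i^2/(2M)\ge1/(4M)$. Symmetry, Jensen's inequality and the contraction principle give
\[
\E\|A\varsigma\|\le4M\,\E\|A\tilde U\|\le8M\,\E\|v+AU^\circ\|.
\]
Combining these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Let $J(z)$ be a subgradient of the norm at $z$. For $z\ne0$, smoothness and the inequality $\|z-y\|\ge\|z\|-\langle J(z),y\rangle$ give
\[
0\le\|z+y\|-\|z\|-\langle J(z),y\rangle\le2S_E\|y\|^{1+\chi}/\|z\|^\chi.
\]
If $\|y\|=\|h\|$, it follows that
\[
\langle J(z+h),y\rangle\le\|z+h+y\|-\|z+h\|\le\langle J(z),y\rangle+8S_E\|h\|^{1+\chi}/\|z\|^\chi.
\]
Therefore
\begin{align}\label{holder}
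\|J(z+h)-J(z)\|_{E^*}\le8S_E(\|h\|/\|z\|)^\chi.
\end{align}

Let $f(x)=\|v+Ax\|$, $\mu=\E f(U^\circ)$ and $\eta=\pi^{1/q}$. If $\mu\le t/\sqrt\eta$, Lemma \ref{size} gives $\E|f(U)-f(U^\circ)|\le CC_EM^2\sqrt\eta\,t$, which is enough.

Otherwise $\mu>t/\sqrt\eta$. Then Lemma \ref{size} gives $\E\|AD\|\le CC_EM^2\eta\mu$. By (T1) and Chebyshev's inequality, $P(f(U^\circ)\le\mu/2)\le CM^2\eta$. Using $\nabla f(x)=A^*J(v+Ax)$, (\ref{holder}) and Jensen's inequality,
\[
\E\|\nabla f(U)-\nabla f(U^\circ)\|_2\le CM^2\eta+8S_E\big(2\,\E\|AD\|/\mu\big)^\chi\le CS_EC_EM^2\eta^\chi.
\]
The same bound holds for $U'$. Lemma \ref{grad} now gives (\ref{stable}) with $\theta=\chi/(3q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ridge}]
If $\eta>\frac12$ the claim follows from Lemma \ref{basic}(a), so let $\eta\le\frac12$.

\emph{Step 1: change of density and smoothing.} Take $\nu_j$ and $u_j$ from (T3), and put $\zeta_j(x)=\nu_j^{-1/q}v_j+\langle u_j,x\rangle$. Then $f=\|\zeta_+\|_{L_q(\nu)}$. Define
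\[
\psi(z)=\tfrac12\big(z+\sqrt{z^2+\eta^2t^2}\big),\qquad \tilde f=\|\psi(\zeta)\|_{L_q(\nu)}.
\]
The function $\psi$ is positive and convex, with $\psi'(z)=\psi(z)/\sqrt{z^2+\eta^2t^2}\in(0,1)$. So $\tilde f$ is convex, differentiable and $1$-Lipschitz, and $f\le\tilde f\le f+\eta t/2$. Its gradient is
\[
\nabla\tilde f=\sum_j\nu_j\varphi_ju_j,\qquad \varphi_j=\psi(\zeta_j)^{q-1}\psi'(\zeta_j)/\tilde f^{\,q-1}.
\]
The exponent $q^*$ conjugate to $q$ is at least $3$, so $\|\varphi\|_{L_3(\nu)}\le\|\varphi\|_{L_{q^*}(\nu)}\le1$. By (T3) and duality,
\begin{align}\label{phibound}
\|\nabla\tilde f(U)-\nabla\tilde f(U^\circ)\|_2\le C\|\varphi(U)-\varphi(U^\circ)\|_{L_2(\nu)}.
\end{align}

\emph{Step 2: most rows change little.} Let $h=\lceil\eta^{-12}\rceil$. The \emph{head} of row $j$ is a set of $\min(h,n)$ indices with the largest $|u_{ji}|$. Let $u_j'$ be $u_j$ with its head set to zero, and let $s_j=\|u_j'\|_2$. Call row $j$ \emph{good} if
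\begin{align*}
&\text{(i) } D_i=0\text{ on the head}, &&\text{(ii) }|\zeta_j(U^\circ)|\ge s_j/\sqrt h,\\
&\text{(iii) }|\langle u_j',d\rangle|\le\eta s_j/(2\sqrt h), &&\text{(iv) }|\langle u_j',m\rangle|\le\eta^2t/2,
\end{align*}
and \emph{bad} otherwise. A good row satisfies
\begin{align}\label{goodrow}
|\zeta_j(U)-\zeta_j(U^\circ)|\le\eta\max\{|\zeta_j(U^\circ)|,\eta t\}.
\end{align}
Conditions (ii)--(iv) are automatic when $s_j=0$. By Lemma \ref{basic}(b), (i) fails with probability at most $2\pi h$, and (iii) fails with probability at most $32M^2\pi h/\eta^2$.

For (ii), put $a=s_j/\sqrt h>0$. Either all head entries have modulus at least $a$, or all other entries have modulus less than $a$. In both cases $\sum_i\min(u_{ji}^2,a^2)\ge ha^2$. With $\tilde U$ as in the proof of Lemma \ref{size}, we have $|\tilde U_i|\le2M$, so
\[
\E\min(u_{ji}^2\tilde U_i^2,a^2)\ge\frac{\E\tilde U_i^2}{4M^2}\min(u_{ji}^2,a^2)\ge\frac{\min(u_{ji}^2,a^2)}{8M^2}.
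\]
By (T2), condition (ii) fails with probability at most $CM/\sqrt h$.

For (iv), apply Cauchy--Schwarz on the head, and (T3) to $m$ and to the basis vectors:
\[
\sum_j\nu_j\langle u_j',m\rangle^2\le2\sum_j\nu_j\langle u_j,m\rangle^2+2h\sum_im_i^2\sum_j\nu_ju_{ji}^2\le Ch\|m\|_2^2.
\]
By Lemma \ref{basic}(b), the $\nu$-average of the probability that (iv) fails is at most $CM^2\pi h/\eta^4$. Since $\pi=\eta^{22}$, these four bounds give
\begin{align}\label{badmass}
\E\,\nu(\text{bad rows})\le CM^2\eta^6.
\end{align}

\emph{Step 3: the gradient changes little.} If $q>1$, let $\mathcal E$ be the event $|\log\tilde f(U)-\log\tilde f(U^\circ)|\le\eta$. Since $\tilde f\ge t/\eta^2$, Lemma \ref{basic}(a) and Markov's inequality give $P(\mathcal E^c)\le CM\eta$. If $q=1$, then $\varphi$ does not involve $\tilde f$, and we let $\mathcal E$ be the whole space.

The derivative of $\log(\psi^{q-1}\psi')$ at $z$ has modulus at most $3/\sqrt{z^2+\eta^2t^2}$. So on $\mathcal E$, by (\ref{goodrow}), every good row has $|\log\varphi_j(U)-\log\varphi_j(U^\circ)|\le7\eta$. On the bad rows we use H\"older's inequality and $\|\varphi\|_{L_3(\nu)}\le1$. Thus, on $\mathcal E$,
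\[
\|\varphi(U)-\varphi(U^\circ)\|_{L_2(\nu)}\le C\eta+2\,\nu(\text{bad rows})^{1/6}.
\]
On $\mathcal E^c$ the two gradients differ by at most $2$. With (\ref{phibound}) and (\ref{badmass}) we obtain
\[
\E\|\nabla\tilde f(U)-\nabla\tilde f(U^\circ)\|_2\le CM\eta.
\]
The same holds for $U'$. Apply Lemma \ref{grad} to $\tilde f$ and use $|f-\tilde f|\le\eta t/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{epsq}]
Write $\|\cdot\|$ for $\|\cdot\|_{\epsilon q}$. By (\ref{equiv}) and (T4), this norm has cotype $\max(q,2)$ with constant $\sqrt2R$.

\emph{The case $q\ge\frac32$.} By Lemma \ref{smooth}, it is enough to show that the norm is $(2q(8R)^{3/2},\frac12)$-smooth. Let $\|x\|=1$ and $u=S_{1-\epsilon}(x)$, so that $\|u\|_q=\epsilon$ and $\|x-u\|_\infty\le1-\epsilon$. Let $z$ be the norming functional of $u$ in $\ell_q$. It has the same support and signs as $u$. Hence $\langle z,x\rangle=\epsilon+(1-\epsilon)\|z\|_1$, which is the maximum of $\langle z,\cdot\rangle$ on the unit ball.

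If $\langle z,y_1\rangle=0$, then $\|u\pm y_1\|_q\ge\epsilon$. Writing $x+y_1=(u+y_1)+(x-u)$ and using (T4),
\begin{align}\label{roll}
\|x+y_1\|\le\|u+y_1\|_q/\epsilon\le1+2q(\|y_1\|_q/\epsilon)^{3/2}\le1+2q(2R\|y_1\|)^{3/2}.
\end{align}
Now let $\|y\|\le\frac12$, and write $y=ax+y_0$ with $\langle z,y_0\rangle=0$. Then $|a|\le\|y\|$ and $\|y_0\|\le2\|y\|$. Since $x\pm y=(1\pm a)\big(x\pm y_0/(1\pm a)\big)$, inequality (\ref{roll}) gives
\[
\tfrac12(\|x+y\|+\|x-y\|)\le1+2q(8R\|y\|)^{3/2}.
\]
For $\|y\|>\frac12$ this follows from the triangle inequality.

\emph{The case $q<\frac32$.} Let $f(x)=\|v+Ax\|$, $\mu=\E f(U^\circ)$ and $\eta=\pi^{1/22}$. If $\mu\le4Rt/\eta^2$, Lemma \ref{size} gives $\E|f(U)-f(U^\circ)|\le CR^2M^2\eta^9t$, which is enough. So let $\mu>4Rt/\eta^2$. For $\rho\ge0$ define
\[
f_\rho(x)=\big(\|S_{(1-\epsilon)\rho}(v+Ax)\|_q^q+\rho^q\big)^{1/q}.
\]
This is the $\ell_q$-norm of the positive part of
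\[
\big(v+Ax-(1-\epsilon)\rho\mathbf1,\ -v-Ax-(1-\epsilon)\rho\mathbf1,\ \rho\big).
\]
The linear part of this map has norm at most $2R$ from $\ell_2$ to $\ell_q$, and $f_\rho\ge\rho$. Lemma \ref{ridge}, applied to $f_\rho/(2R)$, gives
\begin{align}\label{frho}
\E|f_\rho(U)-f_\rho(U^\circ)|\le CRM^2\eta^{1/3}t\quad\text{for every }\rho\ge\mu/2.
\end{align}

The function $\rho\mapsto f_\rho(x)-(1+\epsilon^q)^{1/q}\rho$ vanishes at $\rho=f(x)$. It decreases at rate at least $\frac15$, because $f_\rho(x)-\rho$ is nonincreasing and $(1+\epsilon^q)^{1/q}\ge(1+2^{-3/2})^{2/3}>\frac65$. So for every $\rho$ between $f(U)$ and $f(U^\circ)$,
\[
|f(U)-f(U^\circ)|\le5\,|f_\rho(U)-f_\rho(U^\circ)|.
\]
Let $w=t\eta^{-1/9}$, so $w\le\mu/2$. Let $\bar f$ be $f$ clipped to the interval $[\mu-w,\mu+w]$. The values of $\rho$ in this interval that lie between $f(U)$ and $f(U^\circ)$ form a set of length $|\bar f(U)-\bar f(U^\circ)|$. Hence
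\[
|\bar f(U)-\bar f(U^\circ)|^2\le5\int_{\mu-w}^{\mu+w}|f_\rho(U)-f_\rho(U^\circ)|\,d\rho.
\]
By (\ref{frho}), $\E|\bar f(U)-\bar f(U^\circ)|\le C\sqrt R\,M\eta^{1/9}t$. Also $|f-\bar f|\le(f-\mu)^2/w$. By (T1) and Lemma \ref{basic}(a), this has expectation at most $CM^2t^2/w=CM^2\eta^{1/9}t$, both at $U^\circ$ and at $U$. Since $\eta^{1/9}=\pi^{1/198}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
(a) We may assume $r\ge\frac12$, as otherwise $2e^{-r}>1$. It is enough to treat bounded $\xi_i$ with $\Var\xi_i\ge\frac12$. The general case follows by applying the result to $\xi_i\mathbf1\{|\xi_i|\le u\}$ and letting $u\to\infty$.

\emph{Step 1: layers.} For a large constant $C_0=C_0(\gamma)$ and $k\ge1$, put
\[
M_0=K(C_0L)^{1/\gamma},\qquad M_k=2^kM_0,\qquad l_k=(M_{k-1}/K)^\gamma,\qquad \pi_k=e^{-l_k/2}.
\]
Since $L\ge\log K\ge\log2$, we may assume that all $l_k\ge8$. Choose $N$ with $|\xi_i|\le M_N$ for all $i$. For $0\le k\le N$, draw a value from the law of $\xi_i$ conditioned on $|\xi_i|\le M_k$. If $k\ge1$ and its modulus is at most $M_{k-1}$, replace it by $*$. Call the resulting law $P_i^k$. For $k\ge1$ it gives mass at most $2e^{-l_k}\le\pi_k$ to non-blank values.

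Let $\mathbf P=\bigotimes_{k,i}P_i^k$. For an array $y=(y_i^k)$, let $\Xi(y)_i$ be the non-blank entry $y_i^k$ with the largest $k$. By induction on $k$, the same rule applied to levels $0,\dots,k$ produces, under $\mathbf P$, the law of $\xi_i$ conditioned on $|\xi_i|\le M_k$. In particular, $\Xi$ has the law of $\xi$ under $\mathbf P$.

Each of these conditioned laws has variance at least $\frac14$. Indeed, let $\xi_i'$ be an independent copy of $\xi_i$. By Cauchy--Schwarz, twice the variance is at least
\[
\E(\xi_i-\xi_i')^2\mathbf1\{|\xi_i|,|\xi_i'|\le M_k\}\ge1-CK^2e^{-C_0L/2}\ge\tfrac12.
\]

\emph{Step 2: conditioning.} Let $\mathcal E$ be a set of arrays with $\mathbf P(\mathcal E)\ge e^{-r}$, and let $Z$ have law $\mathbf P(\cdot\,|\,\mathcal E)$. Reveal its entries by decreasing $k$, and within a level by increasing $i$. Let $Q_i^k$ be the law of $Z_i^k$ given the earlier entries. The chain rule gives
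\begin{align}\label{budget}
\E\sum_{k,i}\KL(Q_i^k\|P_i^k)\le r.
\end{align}
Let $W$ and $W'$ be arrays of law $\mathbf P$, independent of each other and of $Z$.

\emph{Step 3: removing forced values.} Let $a_i^k=1-Q_i^k(\{*\})$. Call $(k,i)$ \emph{forced} if $k\ge1$ and $a_i^k>\pi_k$. This is determined by the earlier entries. At a forced position, restricting the two laws to the event that the entry is blank and its complement gives
\begin{align}\label{forced}
\KL(Q_i^k\|P_i^k)\ge a_i^k\log\frac{a_i^k}{2e^{-l_k}}-a_i^k\ge\frac{a_i^kl_k}4.
\end{align}
Let $\tilde Z$ equal $W'$ at forced positions and $Z$ elsewhere.

Suppose $\Xi(Z)_i\ne\Xi(\tilde Z)_i$, and let $k$ be the highest level with $Z_i^k\ne\tilde Z_i^k$. Then $(k,i)$ is forced, and at least one of these two entries is non-blank. All higher entries are blank, so both values of $\Xi$ have modulus at most $M_k$. At a forced position, the conditional probability that $Z_i^k$ or $\tilde Z_i^k$ is non-blank is at most $2a_i^k$. Since $(2M_k)^\gamma=(4K)^\gamma l_k$, (\ref{budget}) and (\ref{forced}) give
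\begin{align}\label{clean}
\E\sum_i|\Xi(Z)_i-\Xi(\tilde Z)_i|^\gamma\le\E\sum_{(k,i)\text{ forced}}2(4K)^\gamma l_ka_i^k\le8(4K)^\gamma r.
\end{align}

\emph{Step 4: resampling level by level.} Use the filtration that reveals $(Z,W')$ in the order above. The conditional law $\tilde Q_i^k$ of $\tilde Z_i^k$ is $P_i^k$ at forced positions and $Q_i^k$ elsewhere. So (\ref{budget}) holds for $\tilde Q$, and $\tilde Q_i^k(\{*\})\ge1-\pi_k$ for $k\ge1$.

For $0\le k\le N+1$, let $V^k$ be the value of $\Xi$ on the array that equals $\tilde Z$ on levels at least $k$ and $W$ on levels below $k$. Then $V^0=\Xi(\tilde Z)$ and $V^{N+1}=\Xi(W)$.

Fix $1\le k\le N$ and condition on the entries of $(Z,W')$ above level $k$. Coordinates where $\tilde Z$ has a non-blank entry above level $k$ are now fixed, and they agree in $V^k$ and $V^{k+1}$. On the other coordinates, $(V^k,V^{k+1})$ is the pair $(U,U^\circ)$ of an $(M_k,\pi_k,H_k)$-layer. Here $Y=\tilde Z^k$, $Y^\circ=W^k$, and $B$ is built from the lower levels of $W$. The number $H_k$ is the conditional expectation of $\sum_i\KL(\tilde Q_i^k\|P_i^k)$, so $\E H_k\le r$. The layer is spread by Step 1. Stability and Jensen's inequality give
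\[
\E|F(V^k)-F(V^{k+1})|\le\Gamma bM_k^2\pi_k^\theta\sqrt{1+r}.
\]
For $k=0$ we have a layer with $\pi=1$ and $B=0$, and Lemma \ref{basic}(a) gives the bound $CbM_0\sqrt{1+r}$.

To sum these bounds, put $x=\Gamma K/\theta\ge2$. Then $\theta l_k=2^{\gamma(k-1)}C_0\log x$, so $\sum_{k\ge1}4^k\pi_k^\theta\le Cx^{-C_0/2}$. Also $\Gamma M_0\le C_0^{1/\gamma}x^{1+2/\gamma}$. For $C_0\ge2+4/\gamma$ we obtain $\sum_{k\ge1}\Gamma M_k^2\pi_k^\theta\le CM_0$. Hence
\begin{align}\label{hybrid}
\E|F(\Xi(\tilde Z))-F(\Xi(W))|\le CbM_0\sqrt r.
\end{align}

\emph{Step 5: conclusion.} Let $u=C_1(bM_0\sqrt r+b'Kr^{1/\gamma})$ with $C_1=C_1(\gamma)$ large. Note that $\|h\|_{\bar\gamma}\le(\sum_i|h_i|^\gamma)^{1/\gamma}$. By (\ref{clean}), (\ref{hybrid}) and Markov's inequality,
\[
P\big(|F(\Xi(Z))-F(\Xi(W))|\le u\big)\ge\tfrac34.
\]
Let $F_0$ be a median of $F(\xi)$. Suppose that $\mathcal E=\{F\circ\Xi>F_0+u\}$ had probability at least $e^{-r}$. Then $F(\Xi(W))>F_0$ with probability at least $\frac34$, which is impossible. The lower tail is treated in the same way. So $P(|F(\xi)-F_0|>u)\le2e^{-r}$ for every $r\ge\frac12$. Integrating gives $|\E F(\xi)-F_0|\le C(bM_0+b'K)$, and (\ref{conc}) follows.

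(b) Let $f$ be obtained from $F$ by fixing coordinates. There is an orthogonal projection $\Pi$ of rank at most $p$ such that $|f(x)-f(x')|\le b\|\Pi(x-x')\|_2$. By Lemma \ref{basic}(b), $\E\|\Pi d\|_2^2=\sum_i\Pi_{ii}\E d_i^2\le8M^2\pi p$ and $\E\|\Pi m\|_2^2\le16M^2\pi H$. So (\ref{stable}) holds with $\Gamma=C\sqrt p$ and $\theta=\frac12$ for every layer, spread or not.

In part (a) the variances were used only to make the layers spread. We may therefore run that proof for the vector $2\xi/K$, whose tail constant is $2$, and the function $x\mapsto F(Kx/2)$. It gives (\ref{conc}) with $L=2\log(C\sqrt p)\le C\log(ep)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) If $q<\infty$ and $\epsilon\ge\frac12$, Lemma \ref{epsq} and Theorem \ref{criterion}(a) give (\ref{conc}) with $Cq\log(KqR)$ in place of $L$. Theorem \ref{criterion}(b) always gives it with $\log(ep)$. This also settles the remaining cases. If $q=\infty$, then $L=\log(ep)$. If $\epsilon<\frac12$, then $KR\ge\max(2,p^{1/q})$, so $L\ge c\log(ep)$.

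(b) Let $L_0$ be a large constant. If $L\le L_0$, take $n=1$, $\xi=\pm K$, $Ax=xe_1$ and $v=Ke_1$. Then $\E|F-\E F|=K$, which is enough. So let $L>L_0$.

For $n\ge3$ put $T=K(\log n)^{1/\gamma}$. Let $\xi_i$ be symmetric, with $|\xi_i|=T$ with probability $1/n$ and $|\xi_i|=1$ otherwise. Assumption \ref{noise} holds. We will find $n$, $a\in[2,\infty]$, $A$ and a universal $c_1>0$ such that
\begin{align}\label{need}
\log n\ge cL,\qquad c_1\|x\|_\infty\le\|Ax\|_{\epsilon q}\le\|x\|_a,\qquad n^{1/a}\le c_1T/2.
\end{align}
Then $\|A\|_{2\to\epsilon q}\le1$. With $v=0$, we have $F(\xi)\le c_1T/2$ if all $|\xi_i|=1$, and $F(\xi)\ge c_1T$ otherwise. Both events have probability at least $\frac14$. So $\E|F-\E F|\ge c_1T/8$, as required.

If $q=\infty$ or $\epsilon=0$, take $n=p$, $A=I$ and $a=\infty$. Otherwise let $k=\min\{p,\lceil(\epsilon/(1-\epsilon))^q\rceil\}$, with $k=p$ when $\epsilon=1$. Then $(1-\epsilon)k^{1/q}\le1$, so $R\le2(p/k)^{1/q}$ and
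\begin{align}\label{Lsplit}
L\le\log(p/k)+\min\{1+\log k,\ 2q\log(Kq)\}.
\end{align}

Suppose first that $\log(p/k)\ge L/2$. Then $k<p$, so $\epsilon k^{-1/q}\le1-\epsilon$. Let $n=\lfloor p/k\rfloor$. Let $Ax$ repeat each number $(1-\epsilon)x_i$ on its own block of $k$ coordinates, and be zero elsewhere. Then $\|Ax\|_{\epsilon q}\le\|x\|_\infty$. The indicator of one block has norm $1/(1-\epsilon+\epsilon k^{-1/q})$, so $\|Ax\|_{\epsilon q}\ge\|x\|_\infty/2$. Thus (\ref{need}) holds with $a=\infty$.

Otherwise (\ref{Lsplit}) gives $\log k\ge L/2-1$ and $q\log(Kq)\ge L/4$. Let $n=\lfloor e^{L/32}\rfloor$, so $n\le k/2$, and let $a=\max(q,2)$. On vectors supported on the first $k$ coordinates, (\ref{equiv}) gives $\frac12\|\cdot\|_q\le\|\cdot\|_{\epsilon q}\le\|\cdot\|_q$. Let $A$ map $\R^n$ into these coordinates, by the inclusion if $q\ge2$ and by the embedding in (T4), scaled to have norm one, if $q<2$. The first two conditions in (\ref{need}) hold. For the third, $n^{1/a}\le e^{L/(32q)}$. This is at most $e$ if $q\ge L$, and at most $(Kq)^{1/8}\le(KL)^{1/8}$ if $q<L$. Since $T\ge cK\sqrt L$, the third condition holds when $L_0$ is large.

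Finally, (\ref{lq}) is the case $\epsilon=1$, $\gamma=2$ of (a), and its optimality is (b) with $p$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{banach}]
Combine Lemma \ref{smooth} with Theorem \ref{criterion}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{level}]
Apply Theorem \ref{main}(a) to each group with $r=\log(2G/\delta)$. A union bound and (\ref{dual}) give (\ref{window}).

For the second claim, fix a group and drop its index. Let $z=X_{(g)}^\top\varepsilon$, $F=\|z\|_{\epsilon q}$ and $\Phi_\rho=\|S_{(1-\epsilon)\rho}(z)\|_q$. The map $\rho\mapsto\Phi_\rho$ is nonincreasing and $R$-Lipschitz, and $\Phi_F=\epsilon F$. Hence
\[
\epsilon F-R(\rho-F)_+\le\Phi_\rho\le\epsilon F+R(F-\rho)_+.
\]
Put $a=CK\sigma\sqrt{nL}$, so that $P(|F-\mu|>a\sqrt r)\le2e^{-r}$. Then $\|F-\mu\|_{L_{2q}}\le Ca\sqrt q$. By H\"older's inequality,
\[
\big\|(|F-\mu|-u)_+\big\|_{L_q}\le Ca\sqrt q\,e^{-u^2/(2qa^2)}.
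\]
Take $u=C_2a\sqrt{q\log(eR/\epsilon)}$ with $C_2$ large. Then
\[
\|\Phi_{\mu+u}\|_{L_q}\le\epsilon(\mu+Ca\sqrt q)\le\epsilon(\mu+u).
\]
If $\mu>u$, we also have $\|\Phi_{\mu-u}\|_{L_q}\ge\E\Phi_{\mu-u}\ge\epsilon(\mu-Ca\sqrt q)\ge\epsilon(\mu-u)$. The function $\rho\mapsto\|\Phi_\rho\|_{L_q}-\epsilon\rho$ is strictly decreasing and vanishes at $\bar\mu$. So $|\bar\mu-\mu|\le u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{error}]
Let $h=\hat\beta-\beta^*$. The triangle inequality gives $\|\beta^*\|_\ds-\|\hat\beta\|_\ds\le2\|h\|_{\mathcal S}-\|h\|_\ds$. Since $\hat\beta$ is a minimizer and $2\|X^\top\varepsilon\|_\ds^*\le(1-\eta)\lambda$,
\[
\|Xh\|_2^2\le2\langle X^\top\varepsilon,h\rangle+\lambda(2\|h\|_{\mathcal S}-\|h\|_\ds)\le\lambda(2\|h\|_{\mathcal S}-\eta\|h\|_\ds).
\]
So $\eta\|h\|_\ds\le2\|h\|_{\mathcal S}$, and therefore $n\phi^2\|h\|_2^2\le2\lambda\|h\|_{\mathcal S}$. By H\"older's inequality, $\|h\|_{\mathcal S}$ is at most $\|h\|_2$ times the bracket in the statement. This proves the error bound.

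Finally, $0$ minimizes (\ref{est}) if and only if $2\|X^\top y\|_\ds^*\le\lambda$. On the event (\ref{window}), this fails when $y=\varepsilon$ and $\lambda<\lambda_-$.
\end{proof}

\end{document}
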